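# Negative $p$-Mean Welfare under Subadditive Valuations: Polynomial Communication Loses a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the $p$-mean welfare can be approximated when $m$ indivisible goods are divided among $n$ agents with subadditive valuations. Chaudhury, Garg and Mehta [CGM20] obtain an $\mathcal O(n)$ approximation for every $p\le 1$. This is essentially optimal for value queries, but stronger queries give a constant factor for social welfare ($p=1$) and Nash welfare ($p=0$).

We show that for every fixed $p\in[-\infty,0)$ a polynomial loss remains, whatever the agents are asked. Let $\kappa=|p|/(1+|p|)$, with $\kappa=1$ for max-min welfare. Every randomized protocol with approximation ratio $n^{\kappa/1000}$ must communicate $n^{\Omega(\log n)}$ bits, even for XOS valuations and $m<2n$. For max-min welfare this separates XOS from submodular valuations, which admit an $m^{\varepsilon}$ approximation for every fixed $\varepsilon>0$.

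We also give protocols with polynomial communication and unrestricted computation. Their ratios are $\mathcal O(n^{\kappa}\log m)$ for fixed $p\in[-\frac12,0)$ and $\mathcal O(n^{1/3}\log^2 m)$ for max-min welfare. The second ratio is known to be unattainable with polynomially many demand queries. Together with [CGM20], these results show that, with polynomially many goods, the best ratio under polynomial communication is $n^{\Theta(\kappa)}$.

## 1 Introduction

A set $M$ of $m$ indivisible goods is to be divided among $n$ agents. Agent $i$ has a valuation $v_i:2^M\to\mathbb R_{\ge0}$ that is monotone, satisfies $v_i(\emptyset)=0$, and is *subadditive*: $v_i(A\cup B)\le v_i(A)+v_i(B)$. An important subclass is that of *XOS* valuations, the maxima of nonnegative additive functions. It contains all monotone submodular valuations. We measure an allocation $X=\langle X_1,\dots,X_n\rangle$ by its $p$-mean welfare
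$$M_p(X)=\Big(\frac1n\sum_i v_i(X_i)^p\Big)^{1/p}.$$
The cases $p=1,0,-\infty$ are social, Nash and max-min welfare. Maximizing the last is also called the Santa Claus problem.

Chaudhury, Garg and Mehta [CGM20] use value queries to compute an $\mathcal O(n)$ approximation for every $p\le1$. Their allocation is also envy-free up to one good (EF1) and approximately envy-free up to any good (EFX). Two obstacles to a better ratio are well understood.

- **Fairness.** Fix $p<0$ and take $n^2$ goods with additive values. Agent 1 values each good at $1$, and the others value each good at a huge number, so the welfare is governed by agent 1. An EF1 allocation gives her at most $n$ goods, while the optimum gives her $n^2-n+1$. This extends a two-agent example of [CGM20]. A sublinear ratio must therefore give up fairness, or compare against fair allocations only.
- **Value queries.** A ratio of $n^{1-\varepsilon}$ needs exponentially many value queries, even without fairness [BBKS20].

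The second obstacle depends on the oracle. Demand queries give a constant factor for $p=1$ [Fei09] and for $p=0$ [DLRV24]. For $p=-\infty$, Chen et al. [CFH+26] obtain $\mathcal O(\sqrt n)$ with demand queries. They also show that polynomially many value, demand and XOS queries cannot beat $\Omega(\sqrt{n/\log n})$. This bound depends on the oracle too: their instance hides one additive function in the valuation of one agent, who could simply announce it. So we ask:

> *How far can the factor $\mathcal O(n)$ be improved for $p<0$ if the agents may be asked arbitrary questions?*

For every fixed $p<0$ and polynomially many goods, we answer this up to an absolute constant in the exponent. The best ratio is a fixed power of $n$, and the exponent is of order $\min\{1,|p|\}$.

### 1.1 Technical Overview

Throughout, $\kappa=|p|/(1+|p|)$, and $\kappa=1$ for $p=-\infty$. Our main result is the following.

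**Theorem 1.** *Fix $p\in[-\infty,0)$. Every randomized protocol that, with probability at least $2/3$, finds an $n^{\kappa/1000}$ approximation to the $p$-mean welfare for $n$ agents with XOS valuations and $2n-1$ goods communicates $n^{\Omega(\log n)}$ bits.*

The bound is unconditional. It applies to every algorithm whose queries each concern one agent and have answers of polynomial length. We complement it with two protocols.

**Theorem 2.** *For subadditive valuations there are deterministic protocols, with polynomial communication and unrestricted computation, that approximate the $p$-mean welfare within*

- *$\mathcal O(n^{1/3}\log^2m)$ for $p=-\infty$, and*
- *$\mathcal O(n^{\kappa}\log m)$ for every fixed $p\in[-\frac12,0)$.*

For $p<-\frac12$ we have $\kappa>\frac13$, so the ratio $\mathcal O(n)$ of [CGM20] is $\mathcal O(n^{3\kappa})$. Hence, for fixed $p<0$ and $2n-1\le m\le \mathrm{poly}(n)$, the best ratio under polynomial communication lies between $n^{\kappa/1000}$ and $\mathcal O(n^{3\kappa})$. We do not determine the constant in the exponent, and our protocols carry no envy guarantee.

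We now sketch the lower bound. Every agent except one, the *leader*, has a private good that satisfies her. The leader needs the private goods of a whole *team* of agents, and she can choose among many teams. For each team, the remaining goods can be split into bundles that compensate its members. The leader knows which teams she accepts, and the others know which splits they accept. Finding a team that suits both sides is a set disjointness problem.

The difficulty is to obtain a polynomial gap. Each agent belongs to many teams, so a displaced team could try to use bundles meant for other teams. We need all these other bundles to crowd into one small set of goods, although the team's own bundles are disjoint. This must hold for superpolynomially many teams at once.

We achieve this geometrically. Agents are directions in $\mathbb R^{2d}$, where $d=\Theta(\log n)$, and goods are Gaussian points. A team corresponds to a $d$-dimensional subspace $V$. Its split gives each good to the agent closest to the direction of the good's projection on $V$. A typical good has distance about $1$ from $V$.

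Now take the bundle of the same agent under another subspace $V'$. Its goods consist of her direction, which is close to $V$, plus noise orthogonal to $V'$. Half of the squared length of this noise lies in $V$. These goods therefore have distance only about $1/\sqrt2$ from $V$, and just an $e^{-\Omega(d)}$ fraction of all goods are that close. Finally, $e^{\mathcal O(d)}$ directions suffice to approximate the sphere, whereas there are $e^{\Omega(d^2)}$ well-separated subspaces.

### 1.2 Related Work

The closest results are the oracle lower bounds of [BBKS20, CFH+26] described above. The published communication lower bounds for max-min welfare that we know of rule out only small constant ratios. Dobzinski and Vondrák [DV12] prove one for submodular valuations. The factor $2$ bound of [EFN+19] for two subadditive agents also carries over to max-min welfare (see [CFH+26]).

For additive [CCK09] and submodular [BMR25] valuations, max-min welfare has a polynomial-time $\mathcal O(m^\varepsilon)$ approximation for every fixed $\varepsilon>0$. By Theorem 1, no oracle with short answers extends this to XOS valuations. Azar, Panigrahi and Vardi [APV26] rule out polynomial-time polylogarithmic ratios for additive valuations under a complexity assumption.

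We use several known ideas. Agents who displace other agents from private goods appear in [BS06, BCG09, CCK09] and in the lift-and-project gaps of [Bam24]. Reductions from disjointness to allocation problems go back to [Nis02]. Decoy bundles that crowd into a common center are used against simultaneous protocols in [DNO14]. The new ingredient in Theorem 1 is the subspace construction. Our max-min protocol combines the flow view of [CCK09] with the exponential prices of online routing [AAF+97].

## 2 Preliminaries

An allocation may leave goods unassigned, since handing them out cannot lower the welfare. We write $v_i(g)$ for $v_i(\{g\})$ and $X^*$ for an optimal allocation. An allocation $X$ is a $\rho$ approximation if $M_p(X)\ge M_p(X^*)/\rho$. Constant factors may depend on $p$, but constants in exponents are absolute.

**Negative means.** For finite $p<0$ put $q=-p$ and
$$\mathrm{cost}(X)=\sum_i v_i(X_i)^{-q},$$
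with $0^{-q}=\infty$. Then $M_p(X)=(\mathrm{cost}(X)/n)^{-1/q}$.

**Protocols.** Each agent knows only her own valuation and has unlimited computing power. The agents write on a shared blackboard, whose contents determine the allocation. Public randomness is allowed. Communication is *polynomial* if it is polynomial in $n$, $m$ and the bit length of a value.

In *set disjointness*, two parties hold $A,B\subseteq[R]$ and must decide whether $A\cap B=\emptyset$. Doing so with success probability $2/3$ requires $\Omega(R)$ bits [KS92, Raz92].

**Tail bounds.** Let $\gamma$ be the centered Gaussian measure on $\mathbb R^{2d}$ with covariance $I/d$. We use three standard bounds (see [BLM13]).

- **(T1)** If $\varphi$ is $1$-Lipschitz and $s>0$, then $\gamma(\varphi\ge\mathbb E\varphi+s)\le e^{-ds^2/2}$.
- **(T2)** If $Q$ is an orthogonal projection of rank $d$ and $0<x<1$, then $\gamma(\|Qz\|^2\le x)\le(xe^{1-x})^{d/2}$.
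- **(T3)** A binomial variable with mean at most $\nu$ exceeds $2\nu$ with probability at most $e^{-\nu/3}$. One with mean at least $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

## 3 Lower Bound

We first construct a set system and then turn it into a family of instances.

**Definition 3.** An *$(n,\delta)$-system of size $R$* consists of a set $J$ of $n-1$ agents, a set $G$ of $n$ goods, positive integers $t$ and $f$, and, for each $k\in[R]$,

- a *team* $J_k\subseteq J$ of $t$ agents,
- pairwise disjoint bundles $F_{jk}\subseteq G$ for $j\in J_k$, each of size $f$, and
- a *bottleneck* $W_k\subseteq G$ with $|W_k|\le\delta^2tf$.

We require that $|F_{j\ell}\setminus W_k|\le\delta f$ whenever $k\ne\ell$ and $j\in J_k\cap J_\ell$.

Let $n$ be sufficiently large and put $d=\lfloor(\ln n)/6.2\rfloor$.

**Choosing the subspaces.** We need many subspaces that pairwise overlap about as much as random ones do.

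**Lemma 4.** *There are $R_0=\lfloor e^{d^2/30000}\rfloor$ orthogonal projections $Q_1,\dots,Q_{R_0}$ of rank $d$ on $\mathbb R^{2d}$ such that $\mathrm{tr}(Q_kQ_\ell)\le0.51d$ for all $k\ne\ell$.*

*Proof.* We first bound the trace of a uniformly random orthogonal matrix. Let $Z$ be a $d\times d$ matrix of independent standard normal variables, with polar decomposition $Z=OS$. By orthogonal invariance, $O$ is uniformly distributed and independent of $S$, and $\mathbb ES=sI$ for some $s>0$.

We have $\mathbb E\,\mathrm{tr}S^2=d^2$ and $\mathbb E\,\mathrm{tr}S^4=d^2(2d+1)\le3d^3$. Hölder's inequality gives
$$(\mathbb E\,\mathrm{tr}S^2)^3\le(\mathbb E\,\mathrm{tr}S)^2\cdot\mathbb E\,\mathrm{tr}S^4,$$
so $s^2\ge d/3$. Since $\mathbb E[\mathrm{tr}Z\mid O]=s\,\mathrm{tr}\,O$, Jensen's inequality yields
$$\mathbb Ee^{\lambda\,\mathrm{tr}\,O}\le\mathbb Ee^{(\lambda/s)\mathrm{tr}Z}=e^{\lambda^2d/(2s^2)}\le e^{3\lambda^2/2}.$$
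Taking $\lambda=d/150$ gives $\Pr[\mathrm{tr}\,O\ge d/50]\le e^{-d^2/15000}$.

Draw $O_1,\dots,O_{R_0}$ independently and uniformly. By a union bound, with positive probability $\mathrm{tr}(O_k^{\top}O_\ell)\le d/50$ for all $k\neq\ell$. The matrices
$$Q_k=\frac12\begin{pmatrix}I&O_k^{\top}\\O_k&I\end{pmatrix}$$
are orthogonal projections of rank $d$, and $\mathrm{tr}(Q_kQ_\ell)=\frac12\big(d+\mathrm{tr}(O_k^{\top}O_\ell)\big)\le0.51d$. ∎

Let $P_k=I-Q_k$, and let $V_k$ be the image of $P_k$. Then $\|Q_kz\|$ is the distance from $z$ to $V_k$.

**Splitting the space.** Take a maximal set of unit vectors in $\mathbb R^{2d}$ with pairwise distances at least $1/10$. Every unit vector is within $1/10$ of this set. By comparing volumes, its size $N$ satisfies $N\le21^{2d}\le e^{6.1d}\le n-1$. We identify these vectors with $N$ of the agents in $J$. The other agents will belong to no team.

For each $k$, assign every point $z$ with $P_kz\ne0$ to the agent nearest to $P_kz/\|P_kz\|$, breaking ties in a fixed order. The points assigned to $j$ form her *cell* $D_{jk}$. For fixed $k$ the cells are disjoint and have total measure $1$. Define
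$$U_k=\{z:\|Q_kz\|\le0.86\}.$$
The next lemma is the key step: $U_k$ is tiny, yet it almost contains all the other cells of every agent who has a cell under $V_k$.

**Lemma 5.** *We have $\gamma(U_k)\le e^{-d/50}$. If $k\ne\ell$ and both $D_{jk}$ and $D_{j\ell}$ have positive measure, then*
$$\gamma(D_{j\ell}\setminus U_k)\le e^{-d/145}\,\gamma(D_{j\ell}).$$

*Proof.* The first claim is (T2) with $x=0.86^2$, for which $\ln x+1-x<-0.04$.

For the second claim, write $z\sim\gamma$ as $z=\|P_\ell z\|\,u+Q_\ell z$, where $u$ is a unit vector of $V_\ell$. The variables $u$, $\|P_\ell z\|$ and $Q_\ell z$ are independent, and the event $z\in D_{j\ell}$ depends only on $u$. Fix any $u$ for which this event holds. Conditioned on $u$, the distance $\|Q_kz\|$ has the distribution of
$$\varphi(y)=\big\|Q_k\big(\|P_\ell y\|\,u+Q_\ell y\big)\big\|,\qquad y\sim\gamma.$$
The function $\varphi$ is $1$-Lipschitz, because $u$ is a unit vector orthogonal to the image of $Q_\ell$.

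Agent $j$ is within $1/10$ of $u$. As $D_{jk}\neq\emptyset$, she is also within $1/10$ of $V_k$. Hence $\|Q_ku\|\le1/5$. Since $Q_\ell y$ is centered and independent of $P_\ell y$,
$$\mathbb E\varphi^2=\|Q_ku\|^2\,\mathbb E\|P_\ell y\|^2+\frac{\mathrm{tr}(Q_kQ_\ell)}{d}\le0.04+0.51.$$
Thus $\mathbb E\varphi\le\sqrt{0.55}<0.742$. By (T1), $\gamma(\varphi>0.86)\le e^{-0.118^2d/2}\le e^{-d/145}$. Averaging over $u$ proves the claim. ∎

**Passing to finitely many goods.** It remains to equalize the cells and sample the goods.

**Lemma 6.** *For all sufficiently large $n$ there is an $(n,\delta)$-system with $\delta=n^{-1/950}$ and size $R=n^{\Omega(\log n)}$.*

*Proof.* Let $L=\lceil\log_2(2N)\rceil=\mathcal O(d)$. For each $k$, the cells of measure at most $2^{-L}$ have total measure at most $1/2$. So for some $\mu\in\{2^{-1},\dots,2^{-L}\}$, the cells with measure in $(\mu,2\mu]$ have total measure at least $1/(2L)$. There are at least $t=\lceil1/(4L\mu)\rceil$ such cells.

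Keep $R\ge R_0/L=n^{\Omega(\log n)}$ indices $k$ that share the same $\mu$, and renumber them. For each of them, let $J_k$ consist of the owners of $t$ such cells. Note that $\mu n\ge n/(4N)\ge e^{0.1d}/4$.

Let $G$ consist of $n$ independent samples from $\gamma$. Consider the following events:

- $|G\cap D_{jk}|\ge\mu n/2$, for each $k$ and $j\in J_k$;
- $|G\cap(D_{j\ell}\setminus U_k)|\le4\mu ne^{-d/145}$, for each $k\ne\ell$ and $j\in J_k\cap J_\ell$;
- $|G\cap U_k|\le2ne^{-d/50}$, for each $k$.

By Lemma 5 and (T3), each event fails with probability at most $\exp(-e^{\Omega(d)})$. There are only $e^{\mathcal O(d^2)}$ events, so some choice of $G$ satisfies them all.

Put $f=\lceil\mu n/2\rceil$. Let $F_{jk}$ be any $f$ goods in $D_{jk}$, and let $W_k=G\cap U_k$. Since $tf\ge n/(8L)$, we get
$$|W_k|\le16Le^{-d/50}\,tf\qquad\text{and}\qquad|F_{j\ell}\setminus W_k|\le8e^{-d/145}f$$
for all $k\neq\ell$ and $j\in J_k\cap J_\ell$. For large $d$ we have $\delta\ge e^{-6.2(d+1)/950}\ge e^{-d/150}$. The two right-hand sides are then at most $\delta^2tf$ and $\delta f$. ∎

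**The instances.** Fix this system. The agents are $J$ and a leader $0$. The goods are $G$ and one private good $h_j$ for each $j\in J$, so $m=2n-1$. For finite $p$ let $\alpha=\lceil t^{1/q}\rceil$ and $\beta=\lceil n^{1/q}\rceil$. For $p=-\infty$ let $\alpha=\beta=1$. Given $A,B\subseteq[R]$, define
$$v_0(S)=\max_{k\in A}\frac{|\{j\in J_k:h_j\in S\}|}{t},$$
$$v_j(S)=\max\Big\{\beta\cdot\mathbf 1[h_j\in S],\ \max_{\ell\in B:\,j\in J_\ell}\ \alpha\cdot\frac{|S\cap F_{j\ell}|}{f}\Big\}\qquad(j\in J).$$
An empty maximum is $0$. These valuations are XOS, and their values have $\mathcal O(\log n)$ bits. The leader's valuation depends only on $A$, and the others depend only on $B$.

**Observation 7.** *If $k\in A\cap B$, some allocation gives value $1$ to the leader, $\alpha$ to each agent of $J_k$, and $\beta$ to everyone else.*

*Proof.* Give the leader the private goods of $J_k$. Give $F_{jk}$ to each $j\in J_k$, and give all other agents their private goods. ∎

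**Lemma 8.** *Let $A\cap B=\emptyset$, and let $X$ be an allocation with $x=v_0(X_0)>0$. Then some $xt$ agents of $J$ have average value at most $\alpha(\delta+\delta^2/x)$.*

*Proof.* For some $k\in A$, the leader holds the private goods of a set $T\subseteq J_k$ of $xt$ agents. Let $j\in T$, and let $\ell\in B$ satisfy $j\in J_\ell$. Then $\ell\ne k$, so $|X_j\cap F_{j\ell}|\le\delta f+|X_j\cap W_k|$. The bundles $X_j$ are disjoint, and therefore
$$\sum_{j\in T}v_j(X_j)\le\alpha\Big(\delta xt+\frac{|W_k|}f\Big)\le\alpha(\delta xt+\delta^2t).\qquad∎$$

We now compare the optimal welfare for intersecting and for disjoint inputs.

### 3.1 Case $p=-\infty$

If $A$ and $B$ intersect, the optimum is at least $1$ by Observation 7. Suppose they are disjoint, and consider any allocation. Either the leader has value at most $\delta$, or Lemma 8 gives an agent with value at most $2\delta$. The gap is thus at least $1/(2\delta)=n^{1/950}/2$.

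### 3.2 Case $-\infty<p<0$

If $A$ and $B$ intersect, Observation 7 gives an allocation of cost at most $1+t\alpha^{-q}+n\beta^{-q}\le3$.

Suppose they are disjoint. Put $\theta=\delta^{\kappa}$, so that $\theta\ge\delta$ and $\theta^{1+q}=\delta^q$. Let $X$ be any allocation and let $x=v_0(X_0)$. If $x\le\theta$, the leader alone contributes at least $\theta^{-q}$ to the cost. If $x>\theta$, then
$$
\begin{aligned}
\mathrm{cost}(X)&\ge xt\,(2\alpha\delta)^{-q}&&\text{(by Lemma 8 and convexity of }y\mapsto y^{-q})\\
&\ge\theta\,(4\delta)^{-q}&&(\text{as }\alpha\le2t^{1/q})\\
&=(4\theta)^{-q}.
\end{aligned}
$$
The gap in $p$-mean welfare is thus at least $1/(4\cdot3^{1/q}\theta)=\Omega(n^{\kappa/950})$.

*Proof of Theorem 1.* In both cases the gap exceeds $n^{\kappa/1000}$ for large $n$. Given a protocol with this ratio, the party holding $A$ simulates the leader, and the party holding $B$ simulates all other agents. They then exchange the values of the allocated bundles, using $\mathcal O(n\log n)$ bits. The welfare reveals whether $A\cap B=\emptyset$ with probability at least $2/3$. So the protocol uses $\Omega(R)-\mathcal O(n\log n)=n^{\Omega(\log n)}$ bits. ∎

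**Remark.** For $p=-\infty$, the allocation in Observation 7 gives each agent her value for all of $M$. It is therefore envy-free, however the leftover goods are assigned. So for max-min welfare, Theorem 1 holds even if the protocol need only compete with the best EF1 or EFX allocation, and even if its own output may be unfair.

## 4 Protocols

We now prove Theorem 2. The agents first announce their values for single goods. If no matching gives every agent a good of positive value, the optimum is $0$ by subadditivity. We therefore assume that the optimum is positive, and in particular that $m\ge n$.

**Uniform bundles.** For nonempty $B\subseteq M$ define
$$w_i(B)=\min_{\emptyset\ne S\subseteq B}\frac{v_i(S)}{|S|}.$$
Any $s$ goods of $B$ are worth at least $s\,w_i(B)$ to agent $i$, and $w_i$ does not decrease on passing to a subset. Let $H=1+\frac12+\dots+\frac1m$. The following is a form of the known logarithmic approximation of subadditive functions by additive ones [Dob07, BR11].

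**Lemma 9.** *Each $X_i^*$ contains a nonempty set $A_i$ with $|A_i|\,w_i(A_i)\ge v_i(X_i^*)/H$.*

*Proof.* Let $u$ be the maximum of $|B|w_i(B)$ over nonempty $B\subseteq X_i^*$. Starting with $B=X_i^*$, repeatedly remove a set $S$ that attains $w_i(B)$. Its value is at most $u|S|/|B|$. The ratios $|S|/|B|$ sum to at most $H$, so $v_i(X_i^*)\le uH$ by subadditivity. ∎

The sets $A_i$ are used only in the analysis.

**Observation 10.** *Suppose a fractional allocation gives each agent $i$ a total amount $y_i\ge1$ of goods from a set $B_i$. Then some allocation gives each agent $i$ at least $\lfloor y_i\rfloor\ge y_i/2$ goods of $B_i$.*

*Proof.* Make $\lfloor y_i\rfloor$ copies of agent $i$. The fractional allocation verifies Hall's condition. ∎

### 4.1 Case $p=-\infty$

Put
$$k=\lceil n^{1/3}\rceil,\qquad L=\lceil2\log_2(2m(n+1))\rceil,\qquad K=8kL.$$
For a guess $\tau>0$, we describe a procedure that either fails or gives every agent value at least $\tau/(16kL)$. It will not fail if $\tau\le M_{-\infty}(X^*)/H$.

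**Routes.** A good $g$ is *big* for $i$ if $v_i(g)\ge\tau/K$. Agents are either *served* or *waiting*, and initially all are waiting. We maintain a maximum matching $\sigma$ of the waiting agents to their big goods. Let $\Delta$ be the number of unmatched waiting agents, and call the unmatched goods *free*. Draw an arc from $\sigma(j)$ to each good that is big for $j$.

A *route* is a family of vertex-disjoint directed paths that end in free goods. A path may consist of one good. A family of disjoint paths with set of first goods $B$ is *sufficient for $i$ at weight $\lambda$* if
$$\lambda|B|\ge L\qquad\text{and}\qquad\lambda|B|\,w_i(B)\ge\frac{\tau}{8k}.$$

To *serve* agent $i$, we record a route that is sufficient for her, together with its weight. If she is matched, we then free $\sigma(i)$ and shorten every recorded path through $\sigma(i)$ so that it ends there. If the matching is no longer maximum, we augment it along one path.

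A waiting agent is *critical* if she is unmatched, or if her matched good is reachable from a big good of an unmatched waiting agent. Serving never increases $\Delta$, and it decreases $\Delta$ exactly when the agent is critical. The *load* $y_g$ is the total weight of the recorded routes that contain $g$.

**Lemma 11.** *Recorded routes remain routes. If $\Delta=0$ and all loads are at most $L$, they yield an allocation in which every agent has value at least $\tau/(16kL)$.*

*Proof.* Just before $\sigma(i)$ is freed, every good on a recorded path can reach a free good. At that time, every good on the subsequent augmenting path is reachable from a big good of an unmatched waiting agent. No good has both properties, as $\sigma$ is maximum. So the augmentation does not touch the recorded paths.

Now start from $\sigma$ and process each recorded path, say of weight $\lambda$. Its served agent receives an amount $\lambda/L$ of the first good. The owner of each non-final good gives up $\lambda/L$ of it and receives $\lambda/L$ of the next good. Since loads are at most $L$, the result is a fractional allocation.

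Each waiting agent holds one unit of big goods. Each served agent holds $\lambda|B|/L\ge1$ units of her set $B$. Observation 10 gives them values at least $\tau/K$ and $\tau/(16kL)$, respectively. ∎

**The procedure.** Let $\Pi=\sum_g2^{y_g/2}$, and give good $g$ the *price* $\pi(g)=2^{y_g/2}/\Pi$. The price of a family of paths is the total price of its goods. While $\Delta>0$, we run the following iteration, using the prices at its start.

1. Each waiting agent $j$ announces a cheapest route that is sufficient for her at weight $1/k$. Let $p_j$ be its price, with $p_j=\infty$ if there is none.
2. If some $p_j\le k/n$, serve $j$ with this route at weight $1/k$, and end the iteration.
3. Otherwise, each critical agent $\ell$ announces her cheapest *plan*. A plan has one of two forms.
   - She uses her route from step 1 at weight $1/k$. The price is $p_\ell/k$.
   - She names a set $T$ of at most $k$ other matched agents, and disjoint paths, one ending in $\sigma(j)$ for each $j\in T$. The paths must be sufficient for her at weight $1$. The price is that of the paths plus $\sum_{j\in T}p_j/k$.
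4. If no plan has price at most $2/\Delta$, fail. Otherwise execute such a plan. For the second form, serve the agents of $T$ one by one with their routes at weight $1/k$, and then serve $\ell$ at weight $1$. Stop as soon as $\Delta$ decreases.

Step 4 is well defined. Until $\Delta$ decreases there is no augmentation, so the announced routes stay valid after being shortened at freed goods. Agent $\ell$ also stays critical, because any agent whose good lies on a path witnessing this is herself critical. Hence every executed plan decreases $\Delta$.

**Lemma 12.** *All loads stay at most $L$.*

*Proof.* An iteration raises each load $y_g$ by at most some $z_g\in[0,2]$. Here $\sum_g\pi(g)z_g$ is at most $1/n$ in step 2 and at most $2/\Delta$ in step 4. Since $2^{z/2}\le1+z/2$ on $[0,2]$, the sum $\Pi$ grows by a factor of at most $1+1/(2n)$ or $1+1/\Delta$, respectively.

There are at most $n$ iterations, and each value of $\Delta$ occurs in step 4 at most once. Hence $\Pi\le2m(n+1)$ throughout. ∎

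**Lemma 13.** *If $\tau\le M_{-\infty}(X^*)/H$, the procedure does not fail.*

*Proof.* Consider an iteration that reaches step 3. By Lemma 9, $|A_i|w_i(A_i)\ge\tau$ for all $i$. Call a waiting agent *large* if $|A_i|\ge K$, and *small* otherwise. For each small agent fix a good $a_i\in A_i$. This good is big for her.

Keep only the arcs $\sigma(i)\to a_i$ of the small matched agents. All in-degrees and out-degrees are then at most $1$. The goods in $A_\ell$ for large $\ell$, and the goods $a_i$ of unmatched small agents, have in-degree $0$. They therefore start pairwise disjoint maximal paths, which we call the *trails* of these agents. Each trail ends in a free good or in the matched good of a large agent.

The trail of an unmatched small agent cannot end in a free good, since $\sigma$ is maximum. Counting the ends of these trails and the unmatched large agents, we find $\Delta$ distinct large critical agents. It now suffices to give every large agent a plan so that the prices sum to at most $2$.

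Call a large agent a *leaf* if at least half of her trails end in free goods. These trails form a route that is sufficient at weight $1/k$, so she has a plan of the first form. Since trails are disjoint, $\sum_{j\text{ leaf}}p_j\le1$. Step 2 did not apply, so there are at most $n/k\le k^2$ leaves.

Let $x$ be the number of large agents that are not leaves. Each has more than $K/2$ trails ending in the goods of large agents. Hence $xK/2\le x+k^2$, which gives $x\le k\le K/4$. So for each such agent $\ell$, the number $s$ of her trails that end in the goods of leaves satisfies $|A_\ell|/4\le s\le k^2$.

Charge a trail ending in $\sigma(j)$ its own price plus $p_j/k$, and select the $\lfloor s/k\rfloor$ trails of least charge. Their number is at most $k$ and at least $|A_\ell|/(8k)\ge L$. They therefore form a plan of the second form, whose price is at most $1/k$ times the total charge of the $s$ trails.

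Each trail belongs to one agent, and at most one trail ends in the good of each leaf. The prices of all these plans thus sum to at most $\frac1k(1+\frac1k)\le2$. ∎

Let $\mu$ be the best max-min welfare achievable with one good per agent. By subadditivity, $\mu\le M_{-\infty}(X^*)\le m\mu$. We try $\tau=2^i\mu/H$ for $0\le i\le\lceil\log_2m\rceil$ and use the largest guess that succeeds. By Lemmas 11–13, the ratio is at most $32kLH=\mathcal O(n^{1/3}\log^2m)$.

### 4.2 Case $-\frac12\le p<0$

Here $q\le1/2$, and we use local search. As in [CGM20], each agent is credited with a value that can be secured for her at the end. Her *reserve* is
$$r_i=\max\Big\{\frac{|B|\,w_i(B)}{4n}:|B|\ge4n\Big\},$$
or $0$ if $m<4n$. She announces $r_i$ and, if it is positive, a maximizer $B_i$.

A *state* consists of disjoint nonempty bundles $X_i$ and public numbers $0\le\omega_i\le w_i(X_i)$. Put
$$u_i=\max\{r_i,|X_i|\omega_i\},\qquad c_i=u_i^{-q},\qquad\Phi=\sum_ic_i.$$

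**Lemma 14.** *Every state yields an allocation in which each agent $i$ has value at least $u_i/4$.*

*Proof.* An agent with $u_i=|X_i|\omega_i$ takes her good in full if $|X_i|=1$, and half of each of her goods otherwise. Every other agent takes $1/(2n)$ of each good of $B_i$ that is not taken in full. This amounts to at least $(|B_i|-n)/(2n)\ge|B_i|/(4n)\ge1$. No good is overallocated, so Observation 10 applies. ∎

**The search.** We start from the state of least $\Phi$ in which every agent holds one good $g$, with $\omega_i=v_i(g)$. A *move* of agent $i$ leads to any state of the following kind.

- Her own bundle is arbitrary, and $\omega_i=w_i(X_i)$.
- Each other agent $j$ either keeps $\omega_j$ and a nonempty subset of her bundle, or receives a single good $g$ with $\omega_j=v_j(g)$.

Agent $i$ can evaluate all her moves from her own valuation and the public data. As long as some agent has a move that lowers $\Phi$ by at least $\Phi/(20n)$, she announces it and we perform it. At the end we apply Lemma 14.

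Let $c_i^*=(|A_i|w_i(A_i))^{-q}$ and $\Phi^*=\sum_ic_i^*$. By Lemma 9, $\Phi^*\le H^q\,\mathrm{cost}(X^*)$. Considering the cases $|A_i|<4n$ and $|A_i|\ge4n$ separately gives
$$\max\{r_i,v_i(g)\}^{-q}\le(4n)^qc_i^*\qquad\text{for all }g\in A_i.\tag{1}$$
So initially $\Phi\le(4nH)^q\,\mathrm{cost}(X^*)$. By Lemma 14, we always have $\Phi\ge4^{-q}\,\mathrm{cost}(X^*)$. The search therefore stops after $\mathcal O(n\log(2nH))$ moves.

**Lemma 15.** *Let $K=\lceil100n^\kappa\rceil$. The final state satisfies $\Phi\le15K^q\Phi^*$.*

*Proof.* Call agent $i$ *large* if $|A_i|\ge K$, and *small* otherwise. For each small agent fix $a_i\in A_i$. For each large agent draw $a_i\in A_i$ uniformly and independently.

Draw an arc $i\to j$ between agents if $i$ is small and $X_j=\{a_i\}$. The components of this digraph are paths and cycles. Each contains at most one large agent, who is then the last vertex of a path. We define one random move for each component $C$.

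*The move.* All agents of $C$ give up their bundles, and each small agent $i\in C$ takes $a_i$.

Suppose $C$ contains a large agent $\ell$. From each good of $A_\ell$ we follow a *chain*: while the current good is the entire bundle of an agent $j\notin C$, continue to $a_j$. This successor map is injective and never enters $A_\ell$, so the chains are finite and disjoint.

List the chains so that those ending in the same agent's bundle are consecutive. Select every $K$-th chain, starting at an independent, uniformly random position in $\{1,\dots,K\}$. Agent $\ell$ takes the first goods of the selected chains, of which there are at least $|A_\ell|/(2K)$. Each agent $j\notin C$ whose only good lies on a selected chain is *displaced* and takes $a_j$.

All remaining agents keep what is left of their bundles. Consider such an agent $j$. If $|X_j|=1$, she loses nothing. Otherwise she loses at most one good if $C$ has no large agent, and at most $\lceil|X_j|/K\rceil$ goods if it has one. In both cases she keeps at least half of her bundle. So this is a move of $\ell$, or of any member of $C$ if $C$ has no large agent.

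*How often a good is used.* We claim that, summed over all components, the probability that a given good $g$ lies on a selected chain is at most $2/K$.

Trace backwards from $g_1=g$. Let $i_s$ be the agent with $g_s\in A_{i_s}$, if there is one. If she holds a single good, call it $g_{s+1}$ and continue. Suppose $\ell$ is the $h$-th distinct large agent in this sequence. A selected chain of $\ell$ contains $g$ only if the preceding $h-1$ large agents each draw one prescribed good and one prescribed chain is selected. This has probability at most $K^{-h}$. Summing over $h$ proves the claim.

*The change in $\Phi$.* We add up the expected changes over all components. There are three contributions.

- Each agent $i$ belongs to one component. In its move, her term changes from $c_i$ to at most $(2K)^qc_i^*$.
- By (1) and the claim, displaced agents add at most $\frac2K(4n)^q\Phi^*$ in total.
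- An agent $j$ who loses a fraction $x\le1/2$ of her bundle adds at most $((1-x)^{-1/2}-1)c_j\le0.83\,xc_j$. Each of her goods is taken at most once by a small member of a component, and at most $2/K$ times in expectation through a chain. These agents add at most $0.83(1+2/K)\Phi\le0.85\,\Phi$ in total.

There are at most $n$ components, and no move lowers $\Phi$ by $\Phi/(20n)$ or more. Hence
$$-\frac{\Phi}{20}\le\Big((2K)^q+\frac2K(4n)^q\Big)\Phi^*-0.15\,\Phi.$$
Since $q\le\frac12$ and $n^q\le(K/100)^{1+q}$, the coefficient of $\Phi^*$ is at most $1.5K^q$. The lemma follows. ∎

*Proof of Theorem 2.* Section 4.1 gives the ratio for $p=-\infty$. There are $\mathcal O(\log m)$ guesses with at most $n$ iterations each, and every route or plan has polynomial length.

For $-\frac12\le p<0$, Lemmas 14 and 15 give an allocation of cost at most $15(4KH)^q\,\mathrm{cost}(X^*)$. Its ratio is at most $4\cdot15^{1/q}KH=\mathcal O(n^\kappa\log m)$. There are polynomially many moves, each of polynomial length. ∎

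**Remark.** The $\Omega(\sqrt{n/\log n})$ bound of [CFH+26] holds with $m=\Theta(n)$, where Theorem 2 gives $\mathcal O(n^{1/3}\log^2n)$. For max-min welfare, general communication therefore achieves a polynomially better ratio than value, demand and XOS queries together.
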